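# How Much Gossip Makes Decentralized SAM Consistent?

Claude

*Autonomous unpublished manuscript*

## Abstract

DFedSAM and DFedSAM-MGS (Shi et al., 2023) use sharpness-aware minimization (SAM) and multiple gossip steps to bring the models of decentralized clients closer together. We ask whether these algorithms reach agreement when all clients have the same quadratic loss and exact gradients. They need not: SAM makes every client oscillate, and gossip can lock clients into opposite phases.

For one local step we locate the worst-case amount of gossip that prevents this. Let $1-\lambda$ be the spectral gap, $Q$ the number of gossip steps, $\eta$ the learning rate, and $h_1\ge h_2$ the top Hessian eigenvalues. Put $\chi=(2-\eta h_2)h_1^2/h_2^2$. Almost every run becomes consistent on every network if $\lambda^{-Q}>\chi+1$, and this fails on hypercubes if $\lambda^{-Q}\le\chi-1$. The proof extends the sharp landscape theorem for synchronization on spheres to anisotropic couplings.

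With $K$ local steps and $h_1>h_2$, the required $Q$ grows at least linearly in $K$. Already for $K=2$, there are quadratics of condition number below 2 for which no finite $Q$ suffices. Finally, we show that phase disagreement can drive DFedSAM toward sharper minima, and that more gossip reverses this drift.

## 1 Introduction

In decentralized federated learning (DFL), each client takes $K$ local steps and then averages its model with those of its neighbors. Shi et al. (2023) attribute the gap between DFL and centralized training to inconsistency among the local models. Their DFedSAM uses SAM (Foret et al., 2021) as the local optimizer, and DFedSAM-MGS also repeats the averaging $Q$ times per round.

**Motivation.** Inconsistency is usually explained by heterogeneous data or gradient noise. Without them, decentralized FedAvg reaches agreement geometrically fast on a quadratic loss. SAM behaves differently, since at a fixed radius it keeps jumping across the minimizer (Bartlett et al., 2023). Each client therefore has a phase, and the independent initialization prescribed by DFedSAM does not align the phases. This raises the question: *when the clients have identical data, how many gossip steps does it take to remove the inconsistency that SAM itself creates?*

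**Contribution.**

- For $K=1$, we prove almost-everywhere consistency under an explicit spectral condition that does not involve the number of clients. The worst-case threshold for $\lambda^{-Q}$ is determined up to an additive 2 (Theorems 4.5 and 4.7(a)).
- We show that local steps change the answer. The required $Q$ is at least linear in $K$, and it can be infinite for every $K\ge2$ (Theorem 4.7(b,c)).
- For large $K$, we show that the phases follow majority dynamics. On a long ring, random initialization is then inconsistent with high probability (Theorem 5.1 and Corollary 5.2).
- We give a loss on which DFedSAM increases the top Hessian eigenvalue, while DFedSAM-MGS decreases it from the same initialization (Theorem 5.3).

## 2 Related Work

**Decentralized Federated Learning.** Shi et al. (2023) and Choudhary et al. (2024) analyze decentralized SAM through the gradient norm at the averaged model. Such bounds do not decide whether disagreement vanishes at a fixed radius. Sun and Tao (2026) survey consistency in federated learning, including the mismatch between the SAM perturbations of heterogeneous clients. Zhu et al. (2023) and Wang and Johansson (2026) connect disagreement in decentralized SGD with flatter minima.

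**Dynamics of SAM.** Bartlett et al. (2023) and Wen et al. (2023) prove that a single SAM learner on a quadratic approaches a two-cycle along the top eigenvector. They also show that this oscillation lowers the top eigenvalue of non-quadratic losses. We borrow the alternating change of sign from Bartlett et al., and our energy is a network version of their potential. The loss in Theorem 5.3 has the form of the toy model of Wen et al.

**Synchronization.** Under isotropic attractive coupling, unit vectors in $\mathbb R^d$ synchronize almost globally on every connected graph if $d\ge3$ (Markdahl et al., 2018). Thunberg and Sidorenko (2026) study a discrete-time version. For $d=2$, rings have stable twisted states (Wiley et al., 2006), which we use in Section 5. Li and Altafini (2026) prove consensus on the top eigenvector for an anisotropic multi-agent Oja system with uniform all-to-all averaging.

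The result closest to our main lemma is due to Rakoto Endor and Waldspurger (2024), with an extension by McRae (2025). Isotropic synchronization has no spurious second-order critical points if its Laplacian has condition number below $d$, and this bound is optimal. In DFedSAM, each Hessian eigendirection has its own coupling matrix, so these theorems do not apply. Lemma A.2 handles this case. For an isotropic Hessian it reduces to the bound their theorem gives in terms of the spectral gap.

## 3 Methodology

### 3.1 Problem Setting

There are $m$ clients with a common loss $f$ and a gossip matrix $W$. Write $n(y)=y/\|y\|$, and let

$$\mathcal S(x)=x-\eta\nabla f\big(x+\rho\,n(\nabla f(x))\big)$$

be one SAM step of radius $\rho>0$. A round of DFedSAM-MGS is

$$z^t(i)=\mathcal S^K(x^t(i)),\qquad x^{t+1}(i)=\sum_l (W^Q)_{il}\,z^t(l). \tag{1}$$

DFedSAM is the case $Q=1$.

**The Challenges.**

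- *Cancellation.* Averaging opposite phases moves a client toward the minimizer, where $\mathcal S$ is discontinuous. Contraction estimates and the usual stable manifold theorem are unavailable there.
- *Anisotropy.* The Hessian destroys the rotational symmetry used in synchronization proofs.

### 3.2 DFedSAM as a Network of Oscillators

Let $f(x)=\frac12x^\top Hx$ with $H=\mathrm{diag}(h_1,\dots,h_d)$. Put

$$A=W^Q,\qquad G=H^2=\mathrm{diag}(g_j),\qquad B=I-\eta H=\mathrm{diag}(b_j).$$

In the variables $y^t(i)=(-1)^{Kt}Hx^t(i)/(\eta\rho)$, iteration (1) becomes

$$Y^{t+1}=F(Y^t):=A\,T^K(Y^t),\qquad T(y)=G\,n(y)-By. \tag{2}$$

Here $Y\in\mathbb R^{m\times d}$ has rows $y(i)$ and columns $y_j$. The maps $T,n,G,B$ act on each row, and $A$ acts on each column. Thus $A,G,B$ commute.

## 4 Consistency Analysis

All proofs are in the Appendix.

**Definition 4.1 (Gossip matrix).** $W$ is symmetric, nonnegative and stochastic. The largest modulus $\lambda$ of its eigenvalues on $\mathbf 1^\perp$ is less than 1.

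**Definition 4.2 (Consistency).** Let $\Delta_t=\max_{i,l}\|z^t(i)-z^t(l)\|$. A run is *consistent* if $\Delta_t\to0$.

**Assumption 4.3 (Loss).** The loss is the quadratic above, with $d\ge2$, $h_1\ge\dots\ge h_d>0$ and $0<\eta h_1<1$.

**Assumption 4.4 (Lazy gossip).** $W^Q$ is positive definite. Replacing $W$ by $(I+W)/2$ always ensures this.

Both assumptions hold throughout, except that Theorem 5.3 and Remark 4.10 treat other losses. Define

$$\varphi_j(t)=\frac{g_jt}{1+b_jt},\qquad a_j=\varphi_j(1)=\frac{h_j^2}{2-\eta h_j},\qquad \gamma_k=\frac{k-1}{\sum_{j\le k}1/a_j},\qquad \chi=\frac{g_1}{a_2}.$$

**Theorem 4.5 (Sufficient gossip).** *Let $K=1$, and suppose that $\varphi_1(\lambda^Q)<\gamma_k$ for some $k\in\{2,\dots,d\}$. Then, for Lebesgue-almost every initialization, the run is well defined and consistent. Moreover, there is a unit top eigenvector $v$ of $H$ such that*

$$(-1)^tx^t(i)\longrightarrow\frac{\eta\rho h_1}{2-\eta h_1}\,v\qquad\text{for every client }i.$$

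The hypothesis can be written as $\lambda^{-Q}+b_1>g_1/\gamma_k$. Since $g_1/a_1=1+b_1$, we obtain the following.

**Corollary 4.6.** *The conclusion of Theorem 4.5 holds if $\lambda^{-Q}>\chi+1$. If $h_2=\dots=h_k$, it holds as soon as*

$$\lambda^{-Q}>\chi-b_1+\frac{1+b_1}{k-1}.$$

For the converse, call $W$ *balanced* if $Ws=\lambda s$ for some $s\in\{\pm1\}^m$. Lazy walks on hypercubes are balanced. So is $\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/m$ for even $m$, which realizes every $\lambda\in(0,1)$.

**Theorem 4.7 (Necessary gossip).** *Let $W$ be balanced. In each case below, a nonempty open set of initializations gives*

$$\lim_{t\to\infty}\Delta_t\ \ge\ \eta\rho h_1(1-b_1^K)>0 .$$

*(a) $K=1$ and $\lambda^{-Q}<\chi-b_1$.*

*(b) $h_1>h_2$ and $Q\log(1/\lambda)\le cK-C$, where $c,C>0$ depend only on $\eta$ and $H$.*

*(c) $Q$ is arbitrary, $h_2=\dots=h_d$ satisfies $h_2^2=(1-\eta h_2)h_1^2$, and either $K$ is even or $b_1^{K-1}\le1/3$.*

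**Remark 4.8 (Tightness).** For $K=1$, the worst-case threshold for $\lambda^{-Q}$ lies in $[\chi-b_1,\chi+1]$. If $h_2=\dots=h_k$, the window has length less than $2/(k-1)$. For large $h_1/h_2$, the critical number of gossip steps is therefore

$$\frac{2\log(h_1/h_2)+O(1)}{\log(1/\lambda)},$$

up to rounding. A dominant top eigenvalue makes agreement harder, because clients change phase by rotating through the other eigendirections.

**Remark 4.9 (One local step versus two).** The losses in (c) have condition number below $(1+\sqrt5)/2$ and satisfy $\chi<4$. With one local step, $\lambda^Q\le1/5$ makes almost every run consistent. With two local steps, no $Q$ does. For $\eta h_1=1/2$, case (c) covers all $K\ge2$. Hence no version of Theorem 4.5 covering all Hessians holds for any $K\ge2$.

**Remark 4.10 (Robustness).** In the runs of Theorem 4.7 the averaged model converges to the exact minimizer, so its gradient norm does not reveal the inconsistency. The proof shows that $F$ contracts a ball around an inconsistent fixed point. Every uniformly small perturbation of $F$ preserves that ball. Inconsistency therefore survives sufficiently small bounded noise and heterogeneity. For small $\rho$, it also occurs for every $C^2$ loss with Hessian $H$ at a minimizer $x^*$, because $\nabla f(x^*+\rho u)/\rho\to Hu$ locally uniformly.

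## 5 Topology-aware Consequences

The *ring* gives weight $\omega\in(0,1/4)$ to each of a client's two neighbors and weight $1-2\omega$ to the client itself.

### 5.1 Many Local Steps

The open sets in Theorem 4.7 may be small. With many local steps on a ring, however, inconsistency is typical.

Suppose that $h_1>h_2$. For almost every initialization, $T^k(y^0(i))$ converges to $\sigma^0(i)a_1e_1$ for some sign $\sigma^0(i)$. This sign is the phase that client $i$ would reach alone. We compare the run with the weighted majority dynamics $\sigma^{t+1}=\mathrm{sign}(W^Q\sigma^t)$ (Goles and Olivos, 1980).

**Theorem 5.1.** *Let $h_1>h_2$, and suppose that $W^Q\sigma$ has no zero entry for any $\sigma\in\{\pm1\}^m$. For almost every initialization and all sufficiently large $K$, the run is consistent if and only if the majority dynamics started at $\sigma^0$ becomes unanimous.*

**Corollary 5.2.** *Let $h_1>h_2$ and fix $Q$. Draw the initial models independently from a density symmetric about the minimizer. On the ring, for all but finitely many $\omega$,*

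$$\limsup_{K\to\infty}\ \Pr[\text{the run is consistent}]\le2\,(1-4^{-Q})^{\lfloor m/(2Q)\rfloor}.$$

### 5.2 Flatness of the Selected Minimum

The disagreement above has size $O(\rho)$, but its effect need not vanish with $\rho$. For $x=(w_1,w_2,\theta)$ with $|\theta|\le1$, give every client the loss

$$f(x)=\tfrac12h_1(\theta)w_1^2+\tfrac12h_2(\theta)w_2^2,\qquad h_1(\theta)=1+\varepsilon(5+\theta),\qquad h_2(\theta)=1-3\varepsilon\theta .$$

The minimizers are the points $(0,0,\theta)$. Their top Hessian eigenvalue is $h_1(\theta)$, which increases with $\theta$. Let $\bar\theta^t$ be the client average of $\theta$.

**Theorem 5.3.** *Take a ring with $m\ge5$, and let $K=1$ and $\eta=1/2$. For every sufficiently small $\varepsilon>0$ there is a nonempty open set $U\subset\mathbb R^{m\times2}$ with the following property. For almost every $u\in U$ and all sufficiently small $\rho$, the run started at $x^0(i)=(\eta\rho\,u(i),0)$ behaves as follows.*

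*(a) If $Q=1$, then $\bar\theta^t$ reaches $+1/2$ before $-1/2$.*

*(b) If $Q$ is fixed with $\lambda^{-Q}>3$, then $\bar\theta^t$ reaches $-1/2$ before $+1/2$.*

*In both cases this takes $O(\rho^{-2})$ rounds, during which every $x^t(i)$ is within $O(\rho)$ of $(0,0,\bar\theta^t)$.*

Shi et al. observe empirically that additional gossip yields flatter models. Theorem 5.3 gives a mechanism that can produce this effect even with identical data.

## 6 Conclusions and Future Work

SAM creates its own source of inconsistency in DFL. With one local step, the gossip needed to remove it is governed by the ratio of the top two Hessian eigenvalues. With several local steps, no finite amount need suffice.

Our results concern fixed networks, constant $\eta$ and $\rho$, and separately initialized clients. They give no convergence rates and do not conflict with guarantees in which $\rho$ shrinks with the horizon. The exact threshold inside the window of Remark 4.8 remains open, as do the effects of large minibatch noise and time-varying networks.

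## References

- Absil, Mahony and Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*
- Bartlett, Long and Bousquet (2023). The dynamics of sharpness-aware minimization. arXiv:2210.01513.
- Choudhary, Aketi and Roy (2024). SADDLe: Sharpness-aware decentralized deep learning with heterogeneous data. arXiv:2405.13961.
- Foret, Kleiner, Mobahi and Neyshabur (2021). Sharpness-aware minimization for efficiently improving generalization. *ICLR*.
- Goles and Olivos (1980). Periodic behaviour of generalized threshold functions. *Discrete Math.*
- Lee, Simchowitz, Jordan and Recht (2016). Gradient descent only converges to minimizers. *COLT*.
- Li and Altafini (2026). Analogies between transformer layers and power method. arXiv:2605.25619.
- Markdahl, Thunberg and Gonçalves (2018). Almost global consensus on the $n$-sphere. *IEEE Trans. Autom. Control*.
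- McRae (2025). Benign landscapes for synchronization on spheres via normalized Laplacian matrices. arXiv:2503.18801.
- Rakoto Endor and Waldspurger (2024). Benign landscape for Burer–Monteiro factorizations of MaxCut-type semidefinite programs. arXiv:2411.03103.
- Shi, Shen, Wei, Sun, Yuan, Wang and Tao (2023). Improving the model consistency of decentralized federated learning. *ICML*.
- Sun and Tao (2026). A consistency principle for federated learning. arXiv:2611.39510.
- Thunberg and Sidorenko (2026). Projection-based discrete-time consensus on the unit sphere. arXiv:2601.11439.
- Wang and Johansson (2026). Decentralized SGD with controlled disagreement finds flatter minima. arXiv:2602.02899.
- Wen, Ma and Li (2023). How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.
- Wiley, Strogatz and Girvan (2006). The size of the sync basin. *Chaos*.
- Zhu, He, Chen, Song and Tao (2023). Decentralized SGD and average-direction SAM are asymptotically equivalent. arXiv:2306.02913.

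## Appendix A: Consistency Analysis for DFedSAM and DFedSAM-MGS

### A.1 Preliminary Lemmas

In this subsection $K=1$. Let

$$M_j=\varphi_j(A)=g_j(A^{-1}+b_jI)^{-1}.$$

For $Y$ with nonzero rows, write $y(i)=r_iv(i)$ with $r_i>0$ and $\|v(i)\|=1$. Put $R=\mathrm{diag}(r_i)$ and $P_i=I-v(i)v(i)^\top$. By (2), $Y$ is a fixed point exactly when

$$Rv_j=M_jv_j\quad\text{for all }j. \tag{3}$$

Call such a fixed point *second-order stable* if

$$\sum_i\frac{\|P_i\,w(i)\|^2}{r_i}\le\sum_jw_j^\top M_j^{-1}w_j\quad\text{for all }w\in\mathbb R^{m\times d}. \tag{4}$$

**Lemma A.1.** *For every $m\ge1$ and almost every $Y^0$, iteration (2) is well defined and converges to a second-order stable fixed point with nonzero rows.*

*Proof.* Step 2 is the argument of Absil et al. (2005). Steps 1, 3 and 4 adapt saddle avoidance (Lee et al., 2016) so that it also covers the discontinuity of $F$.

**Step 1: null sets.** The map $F$ is analytic on the connected set $(\mathbb R^d\setminus\{0\})^m$. As all $r_i\to\infty$, its derivative tends to the invertible operator $-AB$. Hence $\det DF\ne0$ almost everywhere, and preimages of null sets are null. In particular, almost no trajectory ever has a zero row.

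**Step 2: convergence.** Trajectories are bounded, because $\|Y^{t+1}\|\le b_d\|Y^t\|+g_1\sqrt m$. On $\mathbb R^{m\times d}\times(\mathbb S^{d-1})^m$, define the analytic function

$$\mathcal E(Y,V)=\tfrac12\langle Y,G^{-1}(A^{-1}+B)Y\rangle-\langle V,Y\rangle .$$

Let $V^t=n(Y^t)$, $D^t=Y^{t+1}-Y^t$ and $\mathcal E_t=\mathcal E(Y^t,V^t)$. Since $V^t$ minimizes $\mathcal E(Y^t,\cdot)$, the gradient in $V$ vanishes at $(Y^t,V^t)$. By (2), the gradient in $Y$ is $-G^{-1}A^{-1}D^t$. Expanding the quadratic gives

$$\mathcal E_{t+1}\le\mathcal E(Y^{t+1},V^t)=\mathcal E_t-\tfrac12\langle D^t,G^{-1}(A^{-1}-B)D^t\rangle\le\mathcal E_t-c\|D^t\|^2, \tag{5}$$

where $c>0$ because $A^{-1}\succeq I\succ B$. Thus $\mathcal E_t$ decreases to a limit $\mathcal E_\infty$.

The Łojasiewicz inequality states that near any point $p$, an analytic function satisfies $|\mathcal E-\mathcal E(p)|^\vartheta\le C\|\mathrm{grad}\,\mathcal E\|$ for some $\vartheta\in(0,1)$ and $C$. Cover the compact limit set of the trajectory by finitely many such neighborhoods. For large $t$ we get $(\mathcal E_t-\mathcal E_\infty)^\vartheta\le C'\|D^t\|$. With (5) and the concavity of $x^{1-\vartheta}$, this gives

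$$\|D^t\|\le C''\big[(\mathcal E_t-\mathcal E_\infty)^{1-\vartheta}-(\mathcal E_{t+1}-\mathcal E_\infty)^{1-\vartheta}\big].$$

Hence $Y^t$ converges. So does $V^t=G^{-1}(A^{-1}Y^{t+1}+BY^t)$, even if some rows of $Y^t$ tend to zero.

**Step 3: polar coordinates.** For $s=(r,V)\in\mathbb R^m\times(\mathbb S^{d-1})^m$, let $Y(s)$ have rows $r_iv(i)$. The iteration reads $\Psi_0(s^{t+1})=\Psi_1(s^t)$, where

$$\Psi_0(s)=A^{-1}Y(s),\qquad\Psi_1(s)=GV-BY(s).$$

Both maps are smooth, including where some $r_i=0$. By Step 2, $s^t\to s^*=(r,V)$ with $r\ge0$ and $\Psi_0(s^*)=\Psi_1(s^*)$. Let $L_0,L_1$ be the derivatives of $\Psi_0,\Psi_1$ at $s^*$.

We claim that $L_0+L_1$ is invertible. A tangent vector $(\dot r,\dot V)$ gives $\dot y(i)=\dot r_iv(i)+r_i\dot v(i)$, so

$$\langle\dot Y,\dot V\rangle=\sum_ir_i\|\dot v(i)\|^2\ge0.$$

If the vector lies in the kernel, then $(A^{-1}-B)\dot Y+G\dot V=0$. Pairing with $G^{-1}\dot Y$ gives $\dot Y=0$, and then $\dot V=0$ and $\dot r=0$. This proves the claim. Set $\Sigma=(L_0+L_1)^{-1}L_0$.

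Call $s^*$ *bad* if some $r_i=0$, or if all $r_i>0$ and (4) fails. At a bad point, $\Sigma$ has a real eigenvalue below $1/2$:

- If $r_i=0$, varying only $v(i)$ gives a kernel vector of $L_0$. This uses $d\ge2$.
- Otherwise $\dot V=\Pi\dot Y$, where $\Pi$ acts on row $i$ by $P_i/r_i$. Failure of (4) means that the symmetric-definite eigenproblem $(\Pi-G^{-1}B)\dot Y=\nu\,G^{-1}A^{-1}\dot Y$ has an eigenvalue $\nu>1$. Its eigenvector satisfies $L_1\dot s=\nu L_0\dot s$, so $\Sigma$ has the eigenvalue $1/(1+\nu)$.

**Step 4: bad points attract a null set.** Consider two trajectories that stay in a small coordinate ball $\mathcal U$ around a bad point. Their difference $w^t$ satisfies

$$\|\Sigma w^{t+1}-(I-\Sigma)w^t\|\le\epsilon\,(\|w^t\|+\|w^{t+1}\|),$$

where $\epsilon\to0$ as $\mathcal U$ shrinks.

Split $w=w_++w_-$ along the generalized eigenspaces of $\Sigma$ with real part $<1/2$ and $\ge1/2$, respectively. The first space is nontrivial, and on it $(I-\Sigma)^{-1}\Sigma$ has spectral radius below 1. On the second, $\Sigma^{-1}(I-\Sigma)$ has spectral radius at most 1. Choose adapted norms with $\|w\|=\max(\|w_+\|,\|w_-\|)$. There are then $\kappa_1>\kappa_2>1$ such that

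$$\|w_+^{t+1}\|\ge\kappa_1\|w_+^t\|-\epsilon'(\|w^t\|+\|w^{t+1}\|),$$

$$\|w_-^{t+1}\|\le\kappa_2\|w_-^t\|+\epsilon'(\|w^t\|+\|w^{t+1}\|),$$

with $\epsilon'=O(\epsilon)$. Shrink $\mathcal U$ until

$$\kappa:=\frac{\kappa_1-\epsilon'}{1+\epsilon'}>\frac{\kappa_2+\epsilon'}{1-\epsilon'}>1.$$

Suppose that $\|w^t_+\|>\|w^t_-\|$. The first inequality gives $\|w^{t+1}\|\ge\kappa\|w^t\|$, and the second then forces $\|w^{t+1}_+\|>\|w^{t+1}_-\|$. By induction $w^t$ is unbounded, a contradiction.

So any two starting points of trajectories that stay in $\mathcal U$ satisfy $\|w_+\|\le\|w_-\|$. These points lie on a Lipschitz graph of positive codimension, whose image under $s\mapsto Y(s)$ is null. Countably many such balls cover the bad points, and a trajectory converging to a bad point eventually stays in one of them. Step 1 completes the proof. ∎

**Lemma A.2 (Anisotropic landscape).** *If $\varphi_1(\lambda^Q)<\gamma_k$ for some $k\in\{2,\dots,d\}$, then every second-order stable fixed point has identical rows.*

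*Proof.* Write $\gamma=\gamma_k$.

**Step 1: a lower bound on $R$.** Apply (4) to the array whose only nonzero column is $w_j=u$, and sum over $j\le k$. Since $\sum_{j\le k}(1-v_j(i)^2)\ge k-1$, we obtain

$$(k-1)R^{-1}\preceq\sum_{j\le k}M_j^{-1}.$$

For $t\in(0,1]$, the ratio $\varphi_j(t)/a_j=t(1+b_j)/(1+b_jt)$ is nondecreasing in $b_j$. As $b_j\ge b_1$, it follows that $M_j\succeq(a_j/a_1)M_1$. Substituting and inverting gives

$$S:=R-N\succeq0,\qquad\text{where }N=\frac{\gamma}{a_1}M_1\text{ and }N\mathbf 1=\gamma\mathbf 1. \tag{6}$$

**Step 2: comparing the couplings.** The eigenvalues $t$ of $A$ on $\mathbf 1^\perp$ lie in $(0,\lambda^Q]$, so $\varphi_j(t)\le\varphi_1(t)<\gamma$. The function $h^2(2-\eta h)$ increases on $(0,1/\eta)$. Therefore

$$\frac{\varphi_j(t)^2}{a_j}=\frac{t^2h_j^2(2-\eta h_j)}{(1+b_jt)^2}\le\frac{\varphi_1(t)^2}{a_1}\le\frac{\gamma\,\varphi_1(t)}{a_1}.$$

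Using $x-x^2/a\le a-x$ for $a>0$, we conclude that on $\mathbf 1^\perp$,

$$M_j\prec\gamma I\qquad\text{and}\qquad M_j-N\preceq a_jI-M_j\qquad\text{for all }j\le d. \tag{7}$$

**Step 3: Cauchy–Schwarz.** Use the inner product $\langle u,w\rangle=u^\top w/m$. Decompose $v_j=q_j\mathbf 1+\tilde v_j$ with $\tilde v_j\perp\mathbf 1$, and set

$$p_j=\langle v_j,v_j\rangle,\qquad\tau_j=a_j-\gamma,\qquad\ell_j=\langle\tilde v_j,(\gamma I-M_j)\tilde v_j\rangle,\qquad\zeta=\langle\mathbf 1,S\mathbf 1\rangle.$$

Then $\sum_jp_j=1$, $q_j^2\le p_j$ and $\zeta\ge0$. By (7), $\ell_j\ge0$, with equality only if $\tilde v_j=0$.

The rows of $V$ are unit vectors, so $\langle\mathbf 1,R\mathbf 1\rangle=\sum_j\langle v_j,Rv_j\rangle$. With (3), this gives

$$\zeta=\sum_j\langle v_j,(M_j-\gamma I)v_j\rangle=\sum_j(\tau_jq_j^2-\ell_j). \tag{8}$$

Equations (3) and (7) also give

$$\langle\mathbf 1,Sv_j\rangle=\tau_jq_j,\qquad\langle v_j,Sv_j\rangle\le\tau_jq_j^2+\langle\tilde v_j,(a_jI-M_j)\tilde v_j\rangle=\tau_jp_j+\ell_j .$$

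Since $S\succeq0$, the Cauchy–Schwarz inequality yields $\tau_j^2q_j^2\le\zeta(\tau_jp_j+\ell_j)$.

If $\tau_j>\zeta$, dividing by $\tau_j$ gives $\tau_jq_j^2\le\zeta p_j+(\zeta/\tau_j)\ell_j$. If $\tau_j\le\zeta$, then $\tau_jq_j^2\le\zeta p_j$ directly. In both cases

$$\tau_jq_j^2-\ell_j\le\zeta p_j,$$

and the inequality is strict when $\ell_j>0$. By (8), both sides sum over $j$ to $\zeta$. Hence every $\ell_j$ is zero, and $y_j=M_jv_j=a_jq_j\mathbf 1$. ∎

### A.2 Proof of Theorem 4.5

By Lemmas A.1 and A.2, almost every trajectory converges to a second-order stable fixed point with all rows equal to some $rv\ne0$. By (3), $r=a_j$ whenever the $j$-th coordinate of $v$ is nonzero.

Suppose that $r<a_1$. Then $v\perp e_1$. Applying (4) with the single nonzero column $w_1=\mathbf 1$ gives $1/r\le1/a_1$, a contradiction. So $r=a_1$, and $v$ is a top eigenvector.

Since $T$ is continuous at $a_1v$, we have $\Delta_t\to0$. Undoing the change of variables gives the stated limit. ∎

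### A.3 Proof of Theorem 4.7

Put $\alpha=\lambda^Q$ and $\beta=(-b_1)^K$. For $\xi>0$, we have $T(\pm\xi e_1)=\pm(g_1-b_1\xi)e_1$. Define

$$\xi_0=\frac{a_1\alpha(1-\beta)}{1-\alpha\beta}\in(0,a_1),\qquad\xi_k=a_1+(-b_1)^k(\xi_0-a_1)>0.$$

Then $\xi_{k+1}=g_1-b_1\xi_k$ and $\alpha\xi_K=\xi_0$. Since $As=\alpha s$, the array with rows $s_i\xi_0e_1$ is a fixed point of $F$. As $\xi_K\ge a_1(1-b_1^K)$, its inconsistency is

$$\frac{2\eta\rho\,\xi_K}{h_1}\ge\eta\rho h_1(1-b_1^K).$$

The derivative of $T$ at $\pm\xi e_1$ is diagonal, with entries $-b_1$ and $g_j/\xi-b_j$ for $j\ge2$. So at the fixed point,

$$DF=A\otimes\mathrm{diag}(\beta,\pi_2,\dots,\pi_d),\qquad\pi_j=\prod_{k=0}^{K-1}\Big(\frac{g_j}{\xi_k}-b_j\Big).$$

If all $|\pi_j|<1$, then $\|DF\|<1$ and $F$ contracts a ball around the fixed point. It remains to check this in each case.

**(a)** Here $\xi_0=\varphi_1(\alpha)$ and $\pi_j=g_j/\xi_0-b_j>-1$. Moreover, $\pi_j<1$ if and only if $\xi_0>a_j$. The hypothesis $\alpha^{-1}+b_1<g_1/a_2$ says exactly that $\xi_0>a_2$.

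**(b)** Since $a_1>a_j$ for $j\ge2$, there is $\mu\in(0,1)$ with $|g_j/a_1-b_j|\le\mu$ for all such $j$. For $k\ge1$, we have $\xi_k\ge a_1(1-b_1)$ and $|\xi_k-a_1|\le a_1b_1^k$, uniformly in $\alpha$ and $K$. The $k$-th factor of $\pi_j$ thus has modulus at most $\mu+C_1b_1^k$.

Also $\xi_0\ge\alpha a_1(1-b_1)$, so the factor with $k=0$ has modulus at most $C_2/\alpha$. Because $\sum_kb_1^k<\infty$, we get $|\pi_j|\le C_3\mu^K/\alpha$. Take $c=\log(1/\mu)$ and any positive $C>\log C_3$.

**(c)** Here $g_j=b_2g_1$ and $b_j=b_2$ for $j\ge2$. The $k$-th factor equals $b_2(g_1-\xi_k)/\xi_k$, which is $b_1b_2\,\xi_{k-1}/\xi_k$ for $k\ge1$. The product telescopes, and the small denominator $\xi_0$ cancels:

$$\pi_j=b_2^K\,\frac{b_1^{K-1}(g_1-\xi_0)}{\xi_{K-1}}>0.$$

If $K$ is even, then

$$b_1^{K-1}(g_1-\xi_0)=b_1^Ka_1+b_1^{K-1}(a_1-\xi_0)<\xi_{K-1}.$$

If $b_1^{K-1}\le1/3$, then $b_1^{K-1}(g_1-\xi_0)<2a_1/3\le\xi_{K-1}$. In either case $\pi_j<1$ for every $\alpha$. ∎

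### A.4 Proofs of Theorem 5.1 and Corollary 5.2

Apply Lemma A.1 and the argument of Section A.2 with $m=1$. They show that $T^k(y)\to\pm a_1e_1$ for almost every $y$. At both limits $\|DT\|<1$, so the two basins are open and convergence is uniform on their compact subsets. The basins contain the segments $\pm(0,a_1]e_1$, respectively.

By hypothesis, each of the finitely many points $a_1(A\sigma)_ie_1$ lies in the basin of its own sign. Choose $\delta<a_1/2$ such that:

- the closed $\delta$-ball around each of these points lies in the same basin;
- $T$ contracts the $\delta$-balls around $\pm a_1e_1$.

For large $K$, the map $T^K$ sends each of these balls, and each $y^0(i)$, to within $\delta$ of the corresponding limit. Since $A$ is stochastic, induction gives

$$\|T^K(y^t(i))-\sigma^t(i)a_1e_1\|\le\delta\qquad\text{for all }t,i.$$

If some $\sigma^t$ is unanimous, all clients lie in one contracting ball from then on, and $\Delta_t\to0$. Otherwise $\Delta_t\ge\eta\rho a_1/h_1$ for all $t$. This proves the theorem.

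On the ring, $(W^Q\sigma)_i$ is a polynomial in $\omega$ that equals $\pm1$ at $\omega=0$. So zero entries occur for only finitely many $\omega$.

In a block of $2Q$ consecutive equal signs, every client has at least $Q$ block members on one side. The $Q$-step walk is symmetric and has positive probability of staying in place, so the client gives the block more than half of its weight. Such a block never changes sign.

Since $T$ is odd, the signs $\sigma^0(i)$ are independent and uniform. Fix $\lfloor m/(2Q)\rfloor$ disjoint blocks. Unanimity requires that none is all $+$, or that none is all $-$. A union bound and dominated convergence give the corollary. ∎

### A.5 Proof of Theorem 5.3

**Separation of scales.** Let $u^t(i)=(-1)^tw^t(i)/(\eta\rho)$. Let $F_\theta$ be the round map, in these coordinates, for the fixed Hessian $H(\theta)=\mathrm{diag}(h_1(\theta),h_2(\theta))$. It is conjugate to (2) through $y=H(\theta)u$.

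Suppose that $u^t$ stays in a compact set of arrays with nonzero rows, and that all $|\theta^t(i)|\le3/4$. Then $\|\nabla_wf\|$ is of order $\rho$, while $\partial_\theta f=\frac\varepsilon2(w_1^2-3w_2^2)=O(\rho^2)$. The ascent step and the descent step each change $\theta$ by $O(\rho^2)$. Since $\lambda<1$, gossip keeps $\theta^t(i)-\bar\theta^t=O(\rho^2)$. Hence, until $|\bar\theta^t|$ reaches $1/2$,

$$u^{t+1}=F_{\bar\theta^t}(u^t)+O(\rho),\qquad\bar\theta^{t+1}=\bar\theta^t-\tfrac12\eta\varepsilon\rho^2\big(\Gamma(u^t,\bar\theta^t)+O(\rho)\big), \tag{9}$$

where

$$\Gamma(u,\theta)=\frac1m\sum_i\big(\hat u_1(i)^2-3\hat u_2(i)^2\big),\qquad\hat u(i)=\eta u(i)+n(H(\theta)u(i)).$$

It suffices to trap $u^t$ in a compact set on which $\Gamma$ is bounded away from zero with the right sign.

**(a)** First let $\varepsilon=0$, so that $H=I$, $\varphi_1=\varphi_2=\varphi$ and $M_1=M_2=M$. The ring has eigenvalues $t_k=1-2\omega+2\omega\cos(2\pi k/m)$. The twisted states

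$$v(i)=\big(\cos(2\pi i/m+\psi),\ \sin(2\pi i/m+\psi)\big),\qquad Y=MV=\varphi(t_1)V,$$

form a circle $\mathcal C$ of fixed points. On this circle, $\Gamma=-(1+\eta\varphi(t_1))^2<-1$.

Write

$$\mathcal E(Y,V)=\tfrac12\langle Y-MV,M^{-1}(Y-MV)\rangle-\tfrac12\langle V,MV\rangle.$$

In the angles of $V$, the Hessian of the last term at a twisted state is circulant. Its eigenvalues are

$$\varphi(t_1)-\tfrac12\big(\varphi(t_{1+k})+\varphi(t_{1-k})\big),\qquad k=0,\dots,m-1.$$

For $k\ne0$ and $m\ge5$,

$$\tfrac12(t_{1+k}+t_{1-k})=1-2\omega+2\omega\cos(2\pi/m)\cos(2\pi k/m)<t_1.$$

As $\varphi$ is increasing and concave, all eigenvalues with $k\ne0$ are positive. The twisted states are thus a nondegenerate circle of local minima of $\mathcal E$, with no other critical points nearby.

Let $J(Y)=\mathcal E(Y,n(Y))$, and let $J_*$ be its value on $\mathcal C$. Fixed points of $F$ give critical points of $\mathcal E$. By (5), there is therefore a compact neighborhood $\mathcal U$ of $\mathcal C$ such that $J>J_*$ and $J\circ F<J$ on $\mathcal U\setminus\mathcal C$. For small $\delta>0$, the compact set

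$$\mathcal N=\{Y\in\mathcal U:J(Y)\le J_*+\delta\}$$

is mapped into its interior, and $\Gamma<-1$ on it.

By compactness, for small $\varepsilon$ and $\rho$, the recursion (9) also preserves $\mathcal N$, and $\Gamma<-1/2$ there. Take $U=\mathrm{int}\,\mathcal N$. Then $\bar\theta^t$ increases by at least a fixed multiple of $\rho^2$ in every round.

**(b)** As $\varepsilon\to0$, the constant $\chi$ of $H(0)$ tends to $3/2$. Fix $\varepsilon$ small enough that $\chi<2$. By Corollary 4.6, for almost every $u$ the iterates $F_0^t(u)$ converge to $\pm u^*(0)$, where all rows of $u^*(\theta)$ equal $h_1(\theta)e_1/(2-\eta h_1(\theta))$.

For $|\theta|\le1$ we have $h_1(\theta)>h_2(\theta)$. So the derivative of $F_\theta$ at $\pm u^*(\theta)$, which is $A\otimes\mathrm{diag}(-b_1,\,g_2/a_1-b_2)$, has norm below 1. Thus $F_\theta$ contracts balls of a fixed radius around these points, uniformly in $\theta$. At their centers $\Gamma>1$, so we may take the radius small enough that $\Gamma>1/2$ on the balls.

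For small $\rho$, continuity and (9) place $u^t$ in one of these balls after a number of rounds independent of $\rho$. At that time $\bar\theta^t=O(\rho^2)$. Afterwards the center moves by $O(\rho^2)$ per round and the error in (9) is $O(\rho)$, so the contraction keeps $u^t$ in the moving ball. Hence $\bar\theta^t$ decreases by at least a fixed multiple of $\rho^2$ in every round until it reaches $-1/2$. ∎
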